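# How Many Subjects Does Graph Net Need? A Three-Quarter Power Law and a Crossover With Total Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to constant factors, how many subjects sparse logistic regression with a Graph Net (GN) penalty needs to classify Gaussian images. The images have $m$ voxels in dimension $d\le3$, and two populations differ on a compact region of $k$ voxels. The answer is $k\log(1+(m/k)^{d/4}/k)$. Below this order, every choice of tuning parameters classifies at chance level. Above it, the Bayes accuracy is attained. For large regions in three dimensions the order is $(m/k)^{3/4}$, polynomially smaller than what either the $l_1$ term or the smoothing term needs without the other. The gain comes from an $l_1$ weight far below the noise level. Total variation (TV) needs order $k^{1/3}\log m$ subjects, so the two penalties change places at $k=m^{9/13+o(1)}$. If the fitted maps may be thresholded, GN locates the region from essentially $\log m$ subjects, while TV gains nothing.**

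***Index Terms*— Sparse classification, logistic regression, Graph Net, total variation, sample complexity, maximum principle.**

## I. Introduction

Neuroimaging studies have many voxels and few subjects, so their classifiers rely on spatial regularization. A common choice is logistic regression with an $l_1$ term, a ridge term and a penalty on the image gradient. GN uses the squared $l_2$ norm of the gradient [2], and TV uses its $l_1$ norm [3].

Zhang, Cobzas, Wilman and Kong [1] compared the two and found TV superior. Their theoretical argument is that its error bound has the smaller constant. Other results point the same way. The oracle inequalities of Hebiri and van de Geer [4] for $l_1$ plus quadratic penalties give the lasso sample size $k\log m$ when voxels are independent. The bounds for TV in [5], [6] give $k^{1/3}\log m$ for a compact region in three dimensions. Laplacian smoothing is also known to be suboptimal over TV classes [7].

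However, [1] and [4] give only upper bounds, with the $l_1$ weight above the noise level of a single voxel. The lower bounds in [7] concern linear smoothers, and GN is not linear. This leaves open how many subjects GN needs when all its weights are free. In particular, does an $l_1$ term do anything when it is too weak to make the map sparse?

We show that such a term changes the exponent of the sample size. There are three contributions:

- we find the exact order of the sample size of GN in dimensions one to three, with a lower bound that holds simultaneously for all tuning parameters;
- we show that in three dimensions GN needs fewer subjects than TV once the region exceeds $m^{9/13}$ voxels by a power of $m$;
- we show that after thresholding, GN needs fewer subjects than TV for every polynomial region size.

Section II gives the models and results, Section III discusses them, and the Appendix contains the proofs.

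## II. Methods

### A. Sparse Classification

Let $\Omega\subset\mathbb Z^d$, $d\in\{1,2,3\}$, be a cube of $m$ voxels. Given images $x_i\in\mathbb R^\Omega$ and labels $y_i=\pm1$, let $(\tilde\beta,\tilde b)$ minimize

$$\sum_{i=1}^n\log\big(1+e^{-y_i(x_i\beta+b)}\big)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2+\lambda_3\mathcal P(\beta).\tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm, $\lambda_1,\lambda_2\ge0$, and $\lambda_3>0$ unless stated otherwise.

### B. Image-Based Penalty

Coefficient maps are extended by zero outside $\Omega$, and $\nabla\beta$ lists their differences across lattice edges. The penalties are $\mathcal P_{GN}=\|\nabla\beta\|^2$ and $\mathcal P_{TV}=\|\nabla\beta\|_1$. Since $\lambda_2$ is free, GN includes models M1 and M2 of [1], and TV includes M3 and M4.

### C. Theoretical Bounds on the Number of Subjects

All limits are taken as $m\to\infty$. The constants $\gamma>0$, $\alpha\in(0,1)$ and $C_0$ are fixed.

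*Assumption A:* Each label occurs $n/2$ times, and $x_i=\gamma y_i\mu+\varepsilon_i$, where $\|\mu\|=1$ and the $\varepsilon_i$ are independent $\mathcal N(0,I_m)$ vectors.

*Assumption B:* The support $S$ of $\mu$ has $k=m^{\alpha+o(1)}$ voxels. With $r=k^{1/d}$,

$$C_0^{-1}\le\sqrt k\,|\mu_j|\le C_0\quad(j\in S),\qquad\|\nabla\mu\|_1\le C_0\sqrt k/r.$$

Moreover, $S$ is covered by at most $C_0$ cubes of side $\lceil r\rceil$ whose concentric triples lie in $\Omega$.

Assumption A describes a balanced case-control study. The logistic model holds with $\beta^*=2\gamma\mu$, and the Bayes accuracy is $\Phi(\gamma)$, where $\Phi$ is the normal distribution function. Assumption B allows several blocks or balls of different strengths and signs, such as the four-block pattern of [1].

Put $\cos(\beta)=\langle\beta,\mu\rangle/\|\beta\|$, with $\cos(0)=0$. A classifier $(\beta,b)$ with $\beta\ne0$ has accuracy

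$$\tfrac12+\tfrac12\Big[\Phi\big(b/\|\beta\|+\gamma\cos(\beta)\big)-\Phi\big(b/\|\beta\|-\gamma\cos(\beta)\big)\Big].\tag{2}$$

A model *succeeds* if some deterministic tuning makes $\cos(\tilde\beta)\to1$ and the accuracy tend to $\Phi(\gamma)$, in probability. It *fails* if, for every $\delta>0$, with probability tending to one no tuning has a minimizer with $\cos(\tilde\beta)\ge\delta$. Failure implies accuracy at most $\frac12+o(1)$, even if an oracle chooses the tuning after seeing the data.

**Theorem 1:** *Under Assumptions A and B, let*

$$n_{GN}=k\log(1+\xi),\qquad\xi=\frac{(m/k)^{d/4}}{k}.\tag{3}$$

*Then GN fails if $n/n_{GN}\to0$ and succeeds if $n/n_{GN}\to\infty$.*

Thus $n_{GN}$ has order $k\log m$ for $\alpha<d/(d+4)$, and order $(m/k)^{d/4}$ for $\alpha>d/(d+4)$. In the second range, the rate requires both penalty terms and a small $l_1$ weight.

**Proposition 2:** *Under Assumptions A and B:*

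*(i) GN restricted to $\lambda_1=0$ fails if $n=o(m/k)$.*

*(ii) Model (1) with $\lambda_3=0$ fails if $n=o(k\log m)$.*

*(iii) For fixed $c>0$, GN restricted to $\lambda_1\ge c\sqrt{n\log m}$ fails if $n=o(k\log m)$.*

The restriction in (iii) is the calibration of [1], [4], written for a summed loss. Parts (i) and (ii) contrast with the noiseless recovery problems of [8], where combining norms does not improve on the best single norm by more than a constant.

*Remark 3 (the exponent, informally):* Take $d=3$. Let $\theta$ be the $l_1$ weight and $s=\sqrt{n/k}$ the signal per voxel, both in units of the noise. Noise averaged over a cube of side $\ell$ has size $\ell^{-3/2}$, so the $l_1$ term suppresses it on scales above $\ell=\theta^{-2/3}$. The remaining noise gives coefficients of size $\ell^{1/2}=\theta^{-1/3}$. The signal survives if $\theta\lesssim s$, and gives coefficients of size $sr^2$. Equating the energies $ms^{-2/3}$ and $ks^2r^4$ yields $n=(m/k)^{3/4}$.

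To compare the penalties we need the corresponding order for TV.

**Theorem 4:** *Under Assumptions A and B with $d=3$, let $n_{TV}=k^{1/3}\log m$. Then TV fails if $n/n_{TV}\to0$ and succeeds if $n/n_{TV}\to\infty$.*

**Corollary 5:** *Let $d=3$. If $\alpha>9/13$, there is a polynomial range of sample sizes in which GN succeeds and TV fails. If $\alpha<9/13$, there is one in which TV succeeds and GN fails.*

This follows by comparing $\min\{\alpha,\frac34(1-\alpha)\}$ with $\alpha/3$.

TABLE I. ORDER OF THE REQUIRED SAMPLE SIZE IN THREE DIMENSIONS

| Region size | GN | TV | Fewer subjects |
|---|---|---|---|
| $0<\alpha<3/7$ | $k\log m$ | $k^{1/3}\log m$ | TV |
| $3/7<\alpha<9/13$ | $(m/k)^{3/4}$ | $k^{1/3}\log m$ | TV |
| $9/13<\alpha<1$ | $(m/k)^{3/4}$ | $k^{1/3}\log m$ | GN |

### D. Accuracy of Region Selection

For $t\ge0$, let $\tilde S_t=\{j:|\tilde\beta_j|>t\}$. As in [1], a selected region is evaluated by its Dice score, $2|\tilde S_t\cap S|/(|\tilde S_t|+k)$.

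**Theorem 6:** *Under Assumptions A and B:*

*(i) If $n/\log m\to\infty$, some deterministic GN tuning and threshold give a Dice score tending to one in probability.*

*(ii) If $d=3$ and $n/n_{TV}\to0$, the largest Dice score over all TV tunings and thresholds tends to zero in probability.*

The order $\log m$ in (i) is necessary for any method when the location of $S$ is unknown. This is Fano's inequality, applied to polynomially many disjoint cubes, whose pairwise Kullback–Leibler divergence is $n\gamma^2$.

## III. Discussion

Three conclusions follow.

- Neither penalty is the better classifier throughout. TV pays for the boundary of the region. For large regions GN pays for the background, whose relative size falls as the region grows.
- The usual calibration of $\lambda_1$ hides the advantage of GN. Under it, GN needs order $k\log m$ subjects or more, and TV wins for every $\alpha$. This agrees with the ranking in [1].
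- GN can locate a region long before it can classify. Its background coefficients are individually small but large in total, and thresholding removes them.

The results are asymptotic and assume independent voxel noise, so they do not contradict the correlated simulations of [1]. Our successful tunings use knowledge of $k$ and shrink $\tilde\beta$ strongly. They estimate the direction of $\beta^*$ but not its length. They also have $\lambda_2>0$, whereas the lower bounds cover all four models of [1]. We do not analyze tuning by BIC or cross-validation.

## Appendix: Proofs

### A. Preliminaries

Constants $c,C>0$ may depend on $\alpha,\gamma,C_0$, and $C_\delta$ also on $\delta$. "With high probability" means with probability tending to one. For $V\subset\Omega$, write $v(V)=\sum_{j\in V}v_j$, and let $\|v\|_V$ be the Euclidean norm on $V$.

Let $\Delta v_j=\sum_{i\sim j}(v_i-v_j)$, and let $H_\kappa=\kappa-\Delta$ act on maps vanishing outside $\Omega$. For $\kappa>0$, the entries of $H_\kappa^{-1}$ are nonnegative and dominated by the Green function of $\kappa-\Delta$ on $\mathbb Z^d$. Since $d<4$, we have $\int_{\mathbb R^d}(\kappa+c|\zeta|^2)^{-2}d\zeta\le C\kappa^{d/2-2}$. With Parseval's identity, each column of $H_\kappa^{-1}$ therefore has

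$$l_1\text{ norm at most }\kappa^{-1},\qquad l_2\text{ norm at most }C\kappa^{d/4-1}.\tag{4}$$

Let $G$ be the standard Gaussian matrix with rows $y_i\varepsilon_i$. The gradient of the loss at the minimizer is $-\sum_ip_iy_ix_i$, where $p_i=(1+e^{y_i(x_i\tilde\beta+\tilde b)})^{-1}\in(0,1)$. Dividing the optimality condition by $\|p\|$ gives

$$z=\theta\sigma+H_\kappa u\qquad\text{(GN)},\tag{5}$$

$$z=\theta\sigma+\kappa u+\lambda q\qquad\text{(TV)}.\tag{6}$$

Here $u$ is a positive multiple of $\tilde\beta$, $\theta=\lambda_1/\|p\|$, $\kappa\ge0$ and $\lambda>0$. The vectors $\sigma$ and $q$ are subgradients of $\|\cdot\|_1$ and $\mathcal P_{TV}$ at $u$. With $a=p/\|p\|$, the left side is

$$z=\omega\mu+G^Ta,\qquad\|a\|=1,\quad|\omega|\le\gamma\sqrt n.\tag{7}$$

We prove the lower bounds uniformly over all such $a$ and $\omega$. The tool is the following lemma, whose argument is due to Schechtman [9].

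**Lemma 7:** *If $F:\mathbb R^\Omega\to\mathbb R$ is 1-Lipschitz and $g$ is standard Gaussian, then with probability at least $1-e^{-t^2/2}$,*

$$\sup_{\|a\|=1}|F(G^Ta)-\mathbb EF(g)|\le C\sqrt n+t.$$

*Proof:* For unit vectors $a,a'$, the vectors $G^T(a+a')$ and $G^T(a-a')$ are independent. Given the first, $F(G^Ta)-F(G^Ta')$ is an odd 1-Lipschitz function of the second. It is thus sub-Gaussian with parameter $\|a-a'\|$. Dudley's inequality bounds the expected supremum by $C\sqrt n$. The supremum is 1-Lipschitz in $G$, which gives the tail bound. ∎

We also use $\mathbb EF\ge(\mathbb EF^2)^{1/2}-1$ for nonnegative 1-Lipschitz $F$, which follows from $\operatorname{Var}F\le1$.

For the upper bounds, put $f=\gamma\sqrt n\,\mu$ and $g=n^{-1/2}\sum_iy_i\varepsilon_i$. Then $g$ is standard Gaussian and independent of the pooled mean $\bar x\sim\mathcal N(0,I_m/n)$.

**Lemma 8:** *Fix $\theta\ge0$ and $\kappa,\lambda>0$, and let $u$ solve (5) or (6) with $z=f+g$. Take $\lambda_1=\theta\sqrt n/2$ and $\lambda_2=\kappa\Lambda\sqrt n/4$. Take $\lambda_3=\Lambda\sqrt n/4$ for GN and $\lambda_3=\lambda\sqrt n/2$ for TV. For fixed data, $\Lambda(\tilde\beta,\tilde b)\to(u,-\bar xu)$ as $\Lambda\to\infty$.*

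*Proof:* Comparison with zero in (1) gives $\lambda_2\|\tilde\beta\|^2\le n\log2$, so $\tilde\beta\to0$. By balance, the intercept equation is $\sum_i\tanh((x_i\tilde\beta+\tilde b)/2)=0$. Hence $|\tilde b|\le\max_i|x_i\tilde\beta|$ and $\tilde b=-\bar x\tilde\beta+O(\|\tilde\beta\|^3)$, and so $p_i\to1/2$. The map $\Lambda\tilde\beta$ solves (5) or (6) with left side $2n^{-1/2}\sum_ip_iy_ix_i\to f+g$. By strong convexity the solution is Lipschitz in the left side. ∎

A large deterministic $\Lambda=\Lambda_m$ makes the error in Lemma 8 as small as desired with high probability. Also, $\bar xu/\|u\|\sim\mathcal N(0,1/n)$ given $u\ne0$. By (2), success therefore follows from $\cos(u)\to1$.

### B. A Pointwise Bound for Graph Net

We bound the solution of (5) by the maximum of a Gaussian field minus a parabola, a quantity familiar from cube-root asymptotics [10]. The one-sided version of (5) with $\kappa=0$ is the obstacle problem of the divisible sandpile. Supersolutions and Gaussian potentials are established tools there, and the growth of its solutions is studied in [11], [12].

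**Lemma 9:** *For $j\in\Omega$ and an integer $\rho_0\ge1$, there is a linear map $g\mapsto\varphi\in\mathbb R^{\mathbb Z^d}$ with $-\Delta\varphi=g$ on $\Omega$ and $\varphi_j=0$. For standard Gaussian $g$, $\rho\ge\rho_0$ and $|x-j|,|y-j|\le\rho$, it satisfies*

$$\operatorname{Var}(\varphi_x-\varphi_y)\le C\rho_0^{1-d}\rho^2|x-y|.$$

*Proof:* Take $j=0$. Let $\hat g$ be the Fourier series of $g$, let $L(\zeta)\ge c|\zeta|^2$ be the symbol of $-\Delta$, and set

$$\varphi_x=\int_{[-\pi,\pi]^d}\frac{M_x(\zeta)\hat g(\zeta)}{L(\zeta)}\frac{d\zeta}{(2\pi)^d},\qquad M_x=e^{i\zeta\cdot x}-1-\sum_l\frac{x_l}{\rho_0}(e^{i\rho_0\zeta_l}-1).$$

Then $\varphi_0=0$, and $-\Delta\varphi=g$ because affine functions are harmonic. By Parseval, the variance is at most $C\int|M_x-M_y|^2|\zeta|^{-4}d\zeta$.

Put $t=|x-y|\le2\rho$. Differentiation in $x$ gives $|M_x-M_y|\le Ct\min(|\zeta|,\rho|\zeta|^2)$. For $d=1$ the integral is thus at most $Ct^2\rho$.

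For $d\ge2$, use $|M_x-M_y|^2\le Ct^2\rho|\zeta|^3$ on $|\zeta|\le1/\rho_0$, which contributes $Ct^2\rho\rho_0^{1-d}$. Elsewhere use $|M_x-M_y|^2\le C\min(1,t^2|\zeta|^2)+Ct^2/\rho_0^2$, which contributes $Ct\rho_0^{3-d}+Ct^2\rho_0^{2-d}$. Each term obeys the claimed bound. ∎

Let $\bar\Omega$ consist of $\Omega$ and its neighbors. For $\tau>0$ and the potential $\varphi$ centered at $j$, define

$$Z_j=\max_{x\in\bar\Omega}\Big(|\varphi_x|-\frac{\tau}{2d}|x-j|^2\Big)\ge0.$$

**Lemma 10:** *(a) Let $u$ solve (5) with $z=h+g$, for any vectors $h,g$. If $D\ge0$ satisfies $H_\kappa D\ge|h|-(\theta-\tau)$, then $|u_j|\le D_j+Z_j$.*

*(b) If $g$ is standard Gaussian and $\rho_0=\lceil\tau^{-2/d}\rceil$, then $\mathbb EZ_j^2\le C\tau^{2-8/d}e^{-c\tau^2}$.*

*(c) If $\rho_0=\lceil(N/\tau^2)^{1/d}\rceil$ and $\varphi_x^2\le CN\rho_0^{1-d}\max(\rho_0,|x-j|)^3$ on $\bar\Omega$, then $Z_j\le C\tau\rho_0^2$.*

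*Proof:* (a) The function $\bar u_x=D_x+\varphi_x+\tau|x-j|^2/(2d)+Z_j$ is nonnegative on $\bar\Omega$. On $\Omega$ it satisfies $(\kappa-\Delta)\bar u\ge z-\theta$. On $V=\{u>\bar u\}\subset\Omega$ we have $\sigma=1$, so $(\kappa-\Delta)(u-\bar u)\le0$ there. If $V$ were nonempty, the sum of this expression over $V$ would be positive, since internal edges cancel and each edge leaving $V$ contributes positively. Thus $u_j\le\bar u_j=D_j+Z_j$. The same argument applies to $-u$.

(b) Let $\varphi^*(\rho)=\max_{|x-j|\le\rho}|\varphi_x|$ and $v=\rho_0^{1-d}\rho^3$, for $\rho\ge\rho_0$. Lemma 9 and Dudley's inequality give $\mathbb E\varphi^*(\rho)\le C\sqrt v$. By Gaussian concentration,

$$\mathbb E(\varphi^*(\rho)-t)_+^2\le Cve^{-ct^2/v}\qquad(t\ge0).$$

For $i\ge1$, the shell $2^{i-1}\rho_0<|x-j|\le2^i\rho_0$ therefore contributes at most $C\rho_0^{4-d}8^i\exp(-c2^i\tau^2\rho_0^d)$ to $\mathbb EZ_j^2$. Since $\tau^2\rho_0^d\ge\max(1,\tau^2)$, these terms sum to at most $C\rho_0^{4-d}e^{-c\tau^2}$. The set $1\le|x-j|\le\rho_0$ contributes at most $C\rho_0^{4-d}$ if $\tau\le1$, and at most $Ce^{-c\tau^2}$ if $\tau>1$. Decreasing $c$ gives the claim.

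(c) Since $\sqrt N\le\tau\rho_0^{d/2}$, we have $|\varphi_x|\le C\tau\rho_0^{1/2}\max(\rho_0,|x-j|)^{3/2}$. Subtract the parabola and maximize. ∎

### C. Upper Bounds

*Success in Theorem 1.* Put $s=\sqrt{n/k}$. Let $\eta\to0$ sufficiently slowly, with $\eta r\to\infty$, and choose

$$\theta=\eta s,\qquad\kappa=(\eta r)^{-2}.$$

Let $u$ solve (5) with $z=f+g$, and write $P=\kappa H_\kappa^{-1}$. Off $S$, apply Lemma 10(a) with $\tau=\theta$ and $D=H_\kappa^{-1}|f|$. On $S$, use the identity $\kappa u=Pf+Pg-\theta P\sigma$ and (4). Together these give, coordinatewise,

$$|\kappa u-f|\le Y+\kappa Z+1_S(\theta+|Pg|),\qquad Y=|Pf-f|+\big|P|f|-|f|\big|.\tag{8}$$

To bound $Y$, let $h$ be $f$ or $|f|$. Let $\bar h$ be the average of its translates by $\{0,\dots,w-1\}^d$, where $w=\lceil\sqrt\eta\,r\rceil$. By Assumption B, $\bar h$ is supported in $\Omega$, and

$$\|h-\bar h\|^2\le2\|h\|_\infty\,w\|\nabla h\|_1\le C\sqrt\eta\,n,\qquad\|\nabla\bar h\|^2\le Cn/w^2.$$

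The spectral theorem gives $\|I-P\|_{op}\le1$ and $\|(I-P)\bar h\|^2\le\|\nabla\bar h\|^2/\kappa\le C\eta n$. Hence $\|Y\|^2=o(n)$.

Next, $k\theta^2=\eta^2n$, and (4) gives $\mathbb E\|Pg\|_S^2\le Ck\kappa^{d/2}=C\eta^{-d}=o(n)$.

Finally, Lemma 10(b) and $\xi^{4/d}=m/(kr^4)$ give

$$\frac{\kappa^2\,\mathbb E\|Z\|^2}{n}\le C\eta^{-2}\Big(\frac{\xi}{\theta^2e^{c\theta^2}}\Big)^{4/d}.$$

Write $\theta^2=K\log(1+\xi)$, where $K=\eta^2n/n_{GN}\to\infty$. Once $cK\ge1$,

$$\theta^2e^{c\theta^2}\ge\big((1+\xi)^{cK}-1\big)/c\ge K\xi.$$

The ratio is thus at most $C\eta^{-2}K^{-4/d}$, which tends to zero if $\eta$ decreases slowly enough. So $\|\kappa u-f\|/\|f\|\to0$ in probability, and $\cos(u)\to1$. ∎

*Theorem 6(i).* Keep the same form of tuning. With high probability, the hypothesis of Lemma 10(c) holds for all $j$ with $N=\log m$. Since $n/\log m\to\infty$, we can choose $\eta$ so that $\rho_0=\lceil r(\log m/(\eta^2n))^{1/d}\rceil\le\eta r$. Then, with high probability,

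$$\kappa\|Z\|_\infty\le C\theta=o(s),\qquad\|Pg\|_\infty\le C\eta^{-d/2}\sqrt{(\log m)/k}=o(s).$$

By (8), $|\kappa u-f|\le Y+o(s)$ everywhere. On $S$ we have $|f|\ge\gamma s/C_0$, so threshold $\kappa|u|$ at $\gamma s/(2C_0)$. Every misclassified voxel has $Y_j\ge cs$. Since $\|Y\|^2=o(ks^2)$, there are $o(k)$ such voxels. ∎

*Success in Theorem 4.* This is the slow-rate argument of [5]. Let $\psi$ be the convolution of $g$ with the Green function of $\mathbb Z^3$. Its edge differences have variance at most $C\int_{[-\pi,\pi]^3}|\zeta|^{-2}d\zeta\le C$. So, with high probability and $\lambda=C\sqrt{\log m}$,

$$\langle g,v\rangle=\langle\nabla\psi,\nabla v\rangle\le\lambda\|\nabla v\|_1\quad\text{for all }v.$$

Solve (6) with $\theta=0$ and $\kappa=1$. Then

$$\|u-f\|^2=\langle g-\lambda q,u-f\rangle\le2\lambda\|\nabla f\|_1\le C\sqrt{nr\log m}=o(n).\qquad∎$$

### D. Lower Bounds for Graph Net

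Put $N=\max(n,\log m)$, and in this subsection let $s=\max(1,\gamma C_0)\sqrt{N/k}$. Then $|\omega\mu_j|\le s$ in (7). Let $S'$ be the union of the tripled cubes in Assumption B.

For each integer $1\le\ell\le\lceil r\rceil$, fix at least $cm/\ell^d$ disjoint cubes $Q\subset\Omega$ of side $\ell$. On each, let $\chi_Q$ be the tensor product of the functions $\sin^2(\pi t/(\ell+1))$, $1\le t\le\ell$, scaled to unit norm. These vectors are orthonormal, with $\|\chi_Q\|_1\le\ell^{d/2}$ and $\|\Delta\chi_Q\|\le C\ell^{-2}$.

With high probability, the following hold for every $z$ of the form (7).

- **(E1)** The potentials of $G^Ta$ satisfy the bound on $\varphi_x^2$ in Lemma 10(c), for all $j$ and all $\rho_0\le\lceil r\rceil$.
- **(E2)** $|\langle z,\kappa H_\kappa^{-1}\mu\rangle|\le C\sqrt N$ for all $\kappa>0$.
- **(E3)** $\|z\|_{S'}\le C\sqrt k\,(1+s)$.
- **(E4)** For all these $\ell$ and all integers $T\ge0$,
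$$\Big(\sum_Q(|\langle z,\chi_Q\rangle|-T)_+^2\Big)^{1/2}\ge ce^{-T^2}\sqrt{m/\ell^d}-C\sqrt N.$$

Indeed, with high probability $\|Gv\|\le C\sqrt N\|v\|$ holds simultaneously for any fixed list of polynomially many vectors $v$. With Lemma 9, this gives (E1). It also gives (E2): the multiplier $\kappa/(\kappa+\nu)$ decreases in the eigenvalue $\nu$ of $-\Delta$, so $\kappa H_\kappa^{-1}\mu$ is a convex combination of the projections of $\mu$ on the first $i$ eigenvectors, $0\le i\le m$.

Event (E3) is the operator norm bound for the columns of $G$ in $S'$. Event (E4) follows from Lemma 7, the bound $\mathbb E(|g_j|-T)_+^2\ge ce^{-2T^2}$, and a union bound over $\ell$ and $T\le m$. It is trivial for larger $T$.

Work on these events, and suppose that $u$ solves (5) with $\cos(u)\ge\delta$.

*Step 1: $\theta$ cannot be large.* Suppose $\theta\ge2s$. Lemma 10(a,c), with $D=0$ and $\tau=s$, gives $\|u\|_\infty\le Csr^2$. From (5) and the triangle inequality,

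$$-\Delta|u|\le\operatorname{sign}(u)(-\Delta u)\le1_{\{u\ne0\}}(|z|-\theta).$$

Choose a cutoff $\chi$ supported in $S'$, with $1_S\le\chi\le C$ and $\|\Delta\chi\|_1\le Ck/r^2$. Sum the inequality against $\chi$ and use (E3) to get

$$\theta\,|\{u\ne0\}\cap S|\le Ck(1+s).$$

By Cauchy–Schwarz, $\cos(u)\ge\delta$ implies $|\{u\ne0\}\cap S|\ge\delta^2k/C_0^2$. Hence, whether or not $\theta\ge2s$,

$$\theta\le C_\delta(1+s).\tag{9}$$

*Step 2: the signal limits $\|u\|$.* Let $\kappa'=(Rr)^{-2}$ and $v=H_{\kappa+\kappa'}^{-1}\mu$. Then

$$\langle u,\mu\rangle=\langle z-\theta\sigma,v\rangle+\kappa'\langle u,v\rangle.$$

By (4), $\|v\|_1\le\sqrt k/(\kappa+\kappa')$ and $\kappa'\|v\|\le C(\kappa')^{d/4}\sqrt k=CR^{-d/2}$. Choose $R=R(\delta)$ so that the last quantity is at most $\delta/2$. Then (E2) gives

$$\|u\|\le C_\delta\frac{\sqrt N+\theta\sqrt k}{\kappa+r^{-2}}.\tag{10}$$

*Step 3: the noise forces $\|u\|$ to be large.* If $T\ge\theta\ell^{d/2}$, then (5) gives $(|\langle z,\chi_Q\rangle|-T)_+\le|\langle u,H_\kappa\chi_Q\rangle|$. The supports of the vectors $H_\kappa\chi_Q$ have bounded overlap, so (E4) yields

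$$J:=(\kappa+\ell^{-2})\ell^{d/2}\|u\|\ge ce^{-T^2}\sqrt m-C\sqrt{Nk}.\tag{11}$$

*Failure in Theorem 1.* Suppose $n=o(n_{GN})$. Since $n_{GN}\ge m^c$, we have $y:=N/k=o(\log(1+\xi))$. For every fixed $C$,

$$ye^{Cy}\le e^{(C+1)y}-1=(1+\xi)^{o(1)}-1=o(\xi).$$

As $(y/\xi)^{4/d}=kN^{4/d}/m$, it follows that

$$e^{Cs^2}kN^{4/d}/m\to0\quad\text{for every fixed }C.\tag{12}$$

Take $\tau=\max(\theta,2s)$, $\ell=\lceil\tau^{-2/d}\rceil\le\lceil r\rceil$ and $T=\lceil\tau\ell^{d/2}\rceil$. By (9), $T\le C_\delta(1+s)$. We claim that

$$J\le C_\delta(1+s)\sqrt k\,N^{2/d}.\tag{13}$$

If $\kappa\ge\ell^{-2}$, then (10) gives $J\le C_\delta\tau\ell^{d/2}\sqrt k$, which suffices.

If $\kappa<\ell^{-2}$, then $J\le2\ell^{d/2-2}\|u\|\le2\tau^{4/d-1}\|u\|$. It is then enough to show

$$\|u\|\le C_\delta\sqrt k\,N^{2/d}\tau^{1-4/d}.$$

For $\theta<2s$, this follows from (10), because $sr^2\le CN^{2/d}s^{1-4/d}$. For $\theta\ge2s$, apply Lemma 10(a,c) with $D=0$ and parameter $\theta/2$. By (9), $\theta^2\le N$ for large $m$, so the lemma gives $\|u\|_\infty\le CN^{2/d}\theta^{1-4/d}$. Now use $\delta\|u\|\le\langle u,\mu\rangle\le\sqrt k\,\|u\|_\infty$.

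This proves (13). Inequalities (11) and (13) contradict (12) for large $m$. ∎

*Proposition 2.* Steps 1–3 did not use $n=o(n_{GN})$.

(i) Take $\theta=T=0$ and $\ell=\lceil r\rceil$. Then (10) and (11) give $m\le C_\delta Nk$, a contradiction.

(ii) The optimality condition is now $z=\theta\sigma+\kappa u$, so $\kappa|u|=(|z|-\theta)_+$, and $|z|\ge\theta$ on the support of $u$. With (E3), this again gives (9), so $\theta=o(\sqrt{\log m})$. Event (E4) with $\ell=1$ gives $\kappa\|u\|\ge m^{1/2-o(1)}$. But $\kappa\langle u,\mu\rangle\le\|z\|_S\le C\sqrt{k\log m}$, which contradicts $\cos(u)\ge\delta$.

(iii) Since $\|p\|\le\sqrt n$, we have $\theta\ge c\sqrt{\log m}$, which contradicts (9). ∎

### E. Lower Bounds for Total Variation

Let $d=3$ and $\operatorname{Per}(V)=\|\nabla1_V\|_1$. The lattice isoperimetric inequality $\operatorname{Per}(V)\ge6|V|^{2/3}$ implies

$$|V\cap S|\le r\operatorname{Per}(V)/6.\tag{14}$$

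We use the standard level-set property of TV [13]. Let $u$ solve (6), let $t\ge0$, and put $A=\{u>t\}$ and $\tau=\theta+\kappa t$. Then

$$A\text{ maximizes }\ z(V)-\tau|V|-\lambda\operatorname{Per}(V)\ \text{ over }V\subset\Omega.\tag{15}$$

Indeed, $q(V)\le\operatorname{Per}(V)$ with equality at $V=A$, and $\theta\sigma+\kappa u-\tau$ is nonnegative on $A$ and nonpositive elsewhere. Since $\|q\|_\infty\le6$, we also have

$$z_j\ge\tau-6\lambda\ \text{ on }A,\qquad z_j\le\tau+6\lambda\ \text{ off }A.\tag{16}$$

Let $\mathcal R_\lambda(z)$ solve (6) with $\theta=0$ and $\kappa=1$. It is 1-Lipschitz in $z$. It is $6\sqrt m$-Lipschitz in $\lambda$, because $\mathcal R_\lambda(z)=\mathcal R_{\lambda'}(z+(\lambda'-\lambda)q)$.

We cite an estimate of Fisher, Fröhlich and Spencer [14], in the form used in [15, Lemma 3.1 and (17)]. Suppose random variables $X_U$, indexed by the finite sets $U\subset\mathbb Z^3$, satisfy $X_\emptyset=0$ and

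$$\mathbb P(|X_U-X_V|>t)\le2e^{-t^2/(2|U\triangle V|)}.$$

Then, for $v$ larger than an absolute constant,

$$\mathbb P\Big(\sup_U\frac{|X_U|}{\operatorname{Per}(U)}\ge v\Big)\le e^{-cv^2}.\tag{17}$$

The supremum is over the finite connected sets that contain a given voxel and have connected complement.

The next proof is the sign-flipping argument of Ding and Zhuang [15], with a deterministic field added.

**Lemma 11:** *Suppose $h\ge0$ and $h(V)\le\frac\lambda2\operatorname{Per}(V)$ for all $V$. For standard Gaussian $g$ and large $\lambda$, every voxel $j$ satisfies $\mathbb P(\mathcal R_\lambda(h+g)_j>0)\le e^{-c\lambda^2}$.*

*Proof:* Let $\Psi(z)=\max_V[z(V)-\frac12z(\Omega)-\lambda\operatorname{Per}(V)]$, which is $\frac12$-Lipschitz for the $l_1$ norm. Write $z^U$ for $z$ with its signs reversed on $U\cap\Omega$, and put $X_U=\Psi(h+g^U)-\Psi(h+g)$. Given $g$ outside $U\triangle V$, the difference $X_U-X_V$ is odd and $|U\triangle V|^{1/2}$-Lipschitz in the remaining coordinates. Hence (17) applies.

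Suppose $j\in A=\{\mathcal R_\lambda(h+g)>0\}$. Let $U\subset\Omega$ be the component of $j$ in $A$, with its holes filled. Every boundary edge of $U$ is a boundary edge of $A$, so $\operatorname{Per}(A\triangle U)=\operatorname{Per}(A)-\operatorname{Per}(U)$. By (15), $A$ attains $\Psi(h+g)$. Using $A\triangle U$ as a candidate therefore gives

$$\Psi(h^U+g^U)\ge\Psi(h+g)+\lambda\operatorname{Per}(U).$$

Thus $X_U\ge\lambda\operatorname{Per}(U)-h(U)\ge\frac\lambda2\operatorname{Per}(U)$, and (17) finishes the proof. ∎

*Theorem 6(ii).* Here $N=o(r\log m)$, so $N\le k$ for large $m$. Suppose the Dice score is bounded below by a positive constant. Changing all signs in (6) and (7) if necessary, we obtain a set $A=\{u>t\}$ with

$$|A|\le k/\delta,\qquad|A\cap S|\ge\delta k\tag{18}$$

for a fixed $\delta\in(0,1)$. We show that, with high probability, no solution of (6) has such a level set.

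*Step 1: $\lambda$ must be large.* Put $T=\frac12\sqrt{(1-\alpha)\log m}$ and $F(g)=\|\min((g-T)_+,1)\|_{\Omega\setminus S}$. Then $\mathbb EF^2\ge cm^{(1+\alpha)/2}$. By Lemma 7, with high probability every $z$ in (7) exceeds $T$ at more than $k/\delta$ voxels. By (16) and (18), $\tau+6\lambda\ge T$.

If $\lambda\le T/24$, then (16) gives $z_j\ge T/2$ on $A\cap S$, contrary to (E3). Thus $\lambda>T/24$. Comparing $A$ with the empty set in (15) also gives $\lambda\le\|z\|\le m$ with high probability.

*Step 2: a large $\lambda$ erases the region.* Put $s_1=T/(8r)$ and $h=s_11_S$. By (14), Lemma 11 applies for every $\lambda\ge T/24$. Hence the 1-Lipschitz function

$$F_\lambda(g)=\big\|\min\big(\mathcal R_\lambda(h+g)_+,s_1\big)\big\|_S$$

has mean $o(s_1\sqrt k)$, uniformly in such $\lambda$. Since $s_1^2k$ has order $r\log m$, we also have $\sqrt N=o(s_1\sqrt k)$. Apply Lemma 7 on a grid of values of $\lambda$ with mesh $1/m$. With high probability,

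$$\sup_{T/24\le\lambda\le m}\ \sup_{\|a\|=1}F_\lambda(G^Ta)=o(s_1\sqrt k).\tag{19}$$

Now put $\epsilon=\delta^2/4$ and $A'=\{\mathcal R_\lambda(h+G^Ta)>\tau+\epsilon s_1\}$. The vector $h'=h-\omega\mu$ vanishes off $S$. On $S$ it lies in $[s_1/2,2s_1]$, because $|\omega\mu_j|=o(s_1)$.

The set $A'$ maximizes the functional in (15) plus $h'(V)-\epsilon s_1|V|$. Adding the optimality inequalities for $A$ and $A'$ gives

$$2s_1|A'\cap S|\ge h'(A')-\epsilon s_1|A'|\ge h'(A)-\epsilon s_1|A|\ge\delta s_1k/4.$$

Therefore $F_\lambda(G^Ta)\ge\epsilon s_1\sqrt{\delta k/8}$, which contradicts (19). ∎

*Failure in Theorem 4.* Suppose $\cos(\tilde\beta)\ge\delta$, and take $t=\delta\|\tilde\beta\|/(2\sqrt k)$. Then $|\tilde S_t|\le4k/\delta^2$. Voxels outside $\tilde S_t$ contribute at most $t\|\mu\|_1\le\delta\|\tilde\beta\|/2$ to $\langle\tilde\beta,\mu\rangle$. By Cauchy–Schwarz, $|\tilde S_t\cap S|\ge\delta^2k/(4C_0^2)$. The Dice score is thus bounded below by a positive constant, which Theorem 6(ii) excludes. ∎
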